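\documentclass[a4paper,11pt,leqno]{article}
\usepackage{latexsym,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\qed}{\hfill $\Box$\par\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dto}{\stackrel{D}{\longrightarrow}}

\title{An Elementary Proof of the Limit Theorem behind\\
Goodness-of-Fit Tests for Symmetric Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matsui and Takemura found the Gaussian limit of the empirical characteristic
function process of a symmetric stable sample when location, scale and
characteristic exponent are estimated, either by maximum likelihood (MLE) or by
an equivariant integrated squared error estimator (EISE). We give a short proof
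of their theorem from textbook facts. One truncation replaces the theory of
kernel-transformed empirical processes, one contour integral replaces the
asymptotic expansions of the density and its derivatives, and an orthogonal
projection replaces the $U$-statistic calculations. Consistency and asymptotic
linearity of both estimators are proved along the way. The weight function of
EISE need only be integrable, with no smoothness.
\end{abstract}

\section{Introduction.}
Stable distributions are standard models for heavy-tailed data. Most of them
have no density in closed form, so their fit is conveniently assessed through
the characteristic function. In the symmetric case this is
\[
\Phi(t;\theta)=\exp(i\mu t-|\sigma t|^\alpha),\qquad
\theta=(\mu,\sigma,\alpha)'\in\Omega=\R\times(0,\infty)\times(0,2].
\]
We write $f(x;\theta)$ for the density, and $f(x;\alpha)$ when
$(\mu,\sigma)=(0,1)$. A prime denotes transposition without conjugation.

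The tests in question are affine invariant. We therefore let $X,X_1,X_2,\ldots$
be i.i.d.\ with parameter $\theta_0=(0,1,\alpha_0)'$ and put
\[
\phi(t)=e^{-|t|^{\alpha_0}},\qquad
\phi_n(t)=\frac1n\sum_{j=1}^n e^{itX_j},\qquad
Z_n(t)=\sqrt n\,\{\phi_n(t)-\phi(t)\}.
\]
For an estimator $\hat\theta_n=(\hat\mu_n,\hat\sigma_n,\hat\alpha_n)'$ and
$\kappa>0$, Matsui and Takemura (2006), cited below as MT, study the process
and the test statistic
\begin{equation}\label{eq:process}
\hat Z_n(t)=\sqrt n\,\{\phi_n(t)-\Phi(t;\hat\theta_n)\},\qquad
D_{n,\kappa}=\int|\hat Z_n(t)|^2\,\hat\sigma_n e^{-\kappa\hat\sigma_n|t|}\,dt .
\end{equation}
Their main result, Theorem 2.3, is the weak convergence of $\hat Z_n$ to a
Gaussian process with an explicit covariance function, for MLE and for EISE.
For the Cauchy family see G\"urtler and Henze (2000) and Matsui and Takemura
(2005).

The proof in MT verifies five conditions of a general theorem of Cs\"org\H{o}
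(1983), using asymptotic expansions of the density and its derivatives. The
theory of MLE is taken from DuMouchel (1973); a later treatment, on compact
parameter sets and allowing skewness, is Matsui (2019). For EISE, MT
differentiate the criterion and its weight twice and apply the theory of
$U$-statistics, taking consistency for granted. The purpose of this paper is to
prove the same theorem without any of these results. There are three
simplifications.
\begin{enumerate}
\item After a truncation which with high probability removes no observation,
the increments of $Z_n$ satisfy Kolmogorov's moment criterion. The estimator
then enters only through Taylor's formula, and no regularity of its influence
function has to be checked.
\item The function $x^{1+\alpha}f(x;\alpha)$ is smooth in
$(x^{-\alpha},\alpha)$ up to $x=\infty$. Every bound needed for MLE can be read
off from this.
\item EISE is asymptotically a linear least squares fit. Comparing values of
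the criterion and using Pythagoras' theorem identifies it, so the criterion is
never differentiated.
\end{enumerate}

The devices themselves have classical origins. Tightness of $Z_n$ is contained
in Jain and Marcus (1975), Cs\"org\H{o} (1981) and Marcus (1981), and truncation
followed by an exponential bound is familiar in empirical process theory. The
Taylor step goes back to Durbin (1973). The contour integral is the one by which
P\'olya (1923) found the tail of $f(x;\alpha)$. Consistency of MLE is proved in
the manner of Wald (1949), with the averaged density used in van de Geer (2000).
The view of a minimum distance estimator as a projection is that of Pollard
(1980) and Millar (1984); here we adapt it to a norm which depends on the unknown
scale.

Section \ref{sec:est} defines the estimators and states their linear
representations, and Section \ref{sec:lim} states the limit theorems. The proofs
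are in Appendices \ref{app:est} and \ref{app:lim}.

\section{Main results}

\subsection{Estimators and their linear representations}\label{sec:est}
Unless stated otherwise $0<\alpha_0<2$; for $\alpha_0=2$ see Corollary
\ref{cor:fixed} and Remark \ref{rem:two}. Fix any $\epsilon\in(0,\alpha_0)$.
MLE is a maximizer of
\[
L_n(\theta)=\frac1n\sum_{j=1}^n\log f(X_j;\theta)
\quad\mbox{over}\quad
\Omega_\epsilon=\R\times(0,\infty)\times[\epsilon,2].
\]
This is the definition of DuMouchel (1973), whom MT follow. He showed that the
likelihood is unbounded on $\Omega$ itself. EISE is a minimizer over all of
$\Omega$ of
\[
Q_n(\theta)=\int\Big|\frac1n\sum_{j=1}^n e^{it(X_j-\mu)/\sigma}
 -e^{-|t|^\alpha}\Big|^2w(t)\,dt .
\]
Here $w\ge0$ is any even function with $0<\int w<\infty$, for example the weight
$\exp(-\nu|t|^{\bar\alpha})$ of MT. We shall see that both optima are almost
surely attained for all large $n$, and $\hat\theta_n$ denotes any measurable
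choice of an optimizer.

The gradient of the characteristic function at $\theta_0$ is the bounded
continuous function
\[
g(t)=\big(it,\ -\alpha_0|t|^{\alpha_0},\ -|t|^{\alpha_0}\log|t|\big)'\phi(t),
\qquad g(0)=0 .
\]
For $0\ne u\in\R^3$ the function $u'g$ has at most three zeros. We say that
$\hat\theta_n$ has an asymptotically linear (AL) representation with influence
function $l$ if
\begin{equation}\label{eq:AL}
\sqrt n(\hat\theta_n-\theta_0)=\frac1{\sqrt n}\sum_{j=1}^n l(X_j)+o_P(1),
\qquad \E\,l(X)=0,\quad \E|l(X)|^2<\infty .
\end{equation}

\begin{thm}\label{thm:mle}
Let $S(x)=\nabla_\theta\log f(x;\theta_0)$. The Fisher information
$I=\E[S(X)S(X)']$ is finite and positive definite, and
\begin{equation}\label{eq:score}
\E[e^{itX}S(X)]=g(t).
\end{equation}
MLE is strongly consistent and satisfies \eqref{eq:AL} with $l=I^{-1}S$.
\end{thm}

\begin{thm}\label{thm:eise}
Let
\[
A=\int g(t)\overline{g(t)}{}'\,w(t)\,dt,\qquad
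h(x)=\int\{e^{-itx}-\phi(t)\}\,g(t)\,w(t)\,dt .
\]
Both are real, and $A$ is positive definite. EISE is strongly consistent and
satisfies \eqref{eq:AL} with $l=A^{-1}h$.
\end{thm}

We write $J=A^{-1}\E[h(X)h(X)']A^{-1}$ for the asymptotic covariance matrix of
EISE. The first components of $g$, $S$ and $h$ are odd and the others are even.
Hence the $(1,2)$ and $(1,3)$ entries of $I$, $A$, their inverses and $J$ vanish.

\subsection{Asymptotic theory of the process and the test statistic}
\label{sec:lim}
Let $C(\R)$ be the space of continuous complex functions on $\R$, with uniform
convergence on compact sets. The covariance function of a zero mean process $Z$
is $\Gamma(s,t)=\E[Z(s)\overline{Z(t)}]$. Our limit processes satisfy
$Z(-t)=\overline{Z(t)}$, so $\Gamma$ determines their Gaussian law. Put
\[
\Gamma_0(s,t)=\phi(s-t)-\phi(s)\phi(t),
\]
and for a real symmetric matrix $M$ with $M_{12}=M_{13}=0$ put
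\begin{align}\label{eq:R}
R_M(s,t)&=g(s)'M\,\overline{g(t)}\\
&=\big\{M_{11}st+|st|^{\alpha_0}\big(M_{22}\alpha_0^2+M_{23}\alpha_0\log|st|
 +M_{33}\log|s|\log|t|\big)\big\}\phi(s)\phi(t).\nonumber
\end{align}

\begin{thm}[Theorem 2.3 of MT]\label{thm:main}
For both estimators $\hat Z_n\dto Z$ in $C(\R)$, where $Z$ is Gaussian with
mean zero. For MLE its covariance function is
\begin{equation}\label{eq:covmle}
\Gamma(s,t)=\Gamma_0(s,t)-R_{I^{-1}}(s,t),
\end{equation}
and for EISE it is
\begin{align}\label{eq:coveise}
\Gamma(s,t)&=\Gamma_0(s,t)+R_J(s,t)\\
&\quad-\int\big\{\Gamma_0(s,r)R_{A^{-1}}(r,t)
 +\Gamma_0(t,r)R_{A^{-1}}(r,s)\big\}w(r)\,dr.\nonumber
\end{align}
\end{thm}

Substituting \eqref{eq:R} gives formulas (2.18) and (2.19) of MT. In the integral
in \eqref{eq:coveise}, the product part of $\Gamma_0$ gives their terms with
$B_\sigma$ and $B_\alpha$, and the other part gives their last three lines. The
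factor printed there as $e^{|s-u|^\alpha}$ should read $e^{-|s-u|^\alpha}$, as it
does in their Appendix B.

\begin{cor}\label{cor:fixed}
Suppose that $\alpha_0\in(0,2]$ is known and only $(\mu,\sigma)$ is estimated.
Then Theorems \ref{thm:mle}--\ref{thm:main} hold with the third components of
$g$, $S$ and $h$ deleted. Thus $I$, $A$ and $J$ are diagonal $2\times2$ matrices,
and the terms with $M_{23}$ and $M_{33}$ drop out of \eqref{eq:R}.
\end{cor}

\begin{cor}\label{cor:test}
In the setting of Theorem \ref{thm:main} or Corollary \ref{cor:fixed},
\[
D_{n,\kappa}\dto\int|Z(t)|^2e^{-\kappa|t|}\,dt .
\]
\end{cor}

\begin{rem}\label{rem:two}\rm
When $\alpha$ is estimated, the condition $\alpha_0<2$ is implicit in MT and
cannot be dropped. At $\alpha_0=2$ the Fisher information is infinite
(DuMouchel (1973)), so \eqref{eq:covmle} is not defined. For EISE the limit of
$\hat Z_n$ then has nonzero mean; see Remark \ref{rem:boundary}.
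\end{rem}

\appendix

\section{Proofs of Section \ref{sec:est}}\label{app:est}
The letter $C$ denotes constants which may change from line to line. Let $N$ be
a closed ball centered at $\theta_0$ in the interior of $\Omega_\epsilon$. The
second $\theta$-derivatives of $\Phi(t;\theta)$ are bounded on $\R\times N$, so
\begin{equation}\label{eq:taylor}
\sup_{t\in\R}|\Phi(t;\theta)-\phi(t)-(\theta-\theta_0)'g(t)|
\le C|\theta-\theta_0|^2,\qquad\theta\in N .
\end{equation}
Let $P$ be the law of $X$ and $P_n$ the empirical measure. We use two standard
forms of the law of large numbers.
\begin{itemize}
\item The Glivenko--Cantelli theorem: $\Delta_n=\sup_V|P_n(V)-P(V)|\to0$ a.s.,
where $V$ runs over all intervals.
\item The uniform law (Jennrich (1969)): if $m(x;\theta)$ is measurable in $x$
and continuous in $\theta$ on a compact set $K$, and
$\E\sup_K|m(X;\theta)|<\infty$, then a.s.\ $n^{-1}\sum_j m(X_j;\theta)$ converges
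uniformly on $K$ to the continuous function $\E\,m(X;\theta)$.
\end{itemize}
For each estimator we show that, almost surely, every sequence $\theta_n$ whose
criterion values are at least as good as those of $\theta_0$ converges to
$\theta_0$. This gives consistency. It also shows that for large $n$ the optimum
is attained in $N$, because the criteria are continuous.

\subsection{Proof of Theorem \ref{thm:mle}}
By Fourier inversion, $f(x;\alpha)=\pi^{-1}\int_0^\infty\cos(tx)e^{-t^\alpha}dt$
is smooth in $(x,\alpha)$. The following lemma controls it for large $x$.

\begin{lem}\label{lem:density}
{\rm(i)} $f(x;\alpha)\le C(1+|x|)^{-1-\epsilon}$ for $x\in\R$ and
$\epsilon\le\alpha\le2$.

{\rm(ii)} The density is positive. For $\theta\in N$, the function
$\log f(x;\theta)$ and its first and second $\theta$-derivatives are at most
$C\log(2+|x|)$ in absolute value.
\end{lem}

\noindent{\it Proof.}
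Let $x>0$. Integrating by parts and putting $z=tx$, we get
\[
x^{1+\alpha}f(x;\alpha)=\frac\alpha\pi\,\mathrm{Im}\int_0^\infty
 z^{\alpha-1}\exp(iz-x^{-\alpha}z^\alpha)\,dz .
\]
In the sector $0\le\arg z\le\pi/8$ we have $|e^{iz}|\le1$ and
$\mathrm{Re}\,z^\alpha\ge|z|^\alpha/\sqrt2$. By Cauchy's theorem the path can be
turned to the ray $\Lambda=\{\arg z=\pi/8\}$. Thus
\begin{equation}\label{eq:G}
x^{1+\alpha}f(x;\alpha)=G(x^{-\alpha},\alpha),\qquad
G(y,\alpha)=\frac\alpha\pi\,\mathrm{Im}\int_\Lambda
 z^{\alpha-1}e^{iz-yz^\alpha}dz .
\end{equation}
On $\Lambda$ we have $|e^{iz-yz^\alpha}|\le e^{-|z|\sin(\pi/8)}$ for all $y\ge0$,
and differentiation in $(y,\alpha)$ only multiplies the integrand by a polynomial
in $y$, $z^\alpha$ and $\log z$. So $G$ has continuous derivatives of all orders
on $[0,1]\times(0,2]$, including at $y=0$. In particular it is bounded on
$[0,1]\times[\epsilon,2]$, which proves (i).

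For $\alpha=2$ the density is normal and hence positive. Let $\alpha<2$. At $y=0$
we may turn the path further, to the imaginary axis, and obtain
\[
G(0,\alpha)=\frac\alpha\pi\sin\frac{\pi\alpha}2
 \int_0^\infty r^{\alpha-1}e^{-r}dr>0 .
\]
So $f(x;\alpha)>0$ for large $|x|$. Being the convolution of two rescaled copies
of itself, $f(\cdot;\alpha)$ is then positive everywhere. Hence $\log G$ is smooth
on $[0,1]\times(0,2)$. For $\theta\in N$ and large $|x|$, \eqref{eq:G} gives
\[
\log f(x;\theta)=-\log\sigma-(1+\alpha)v+\log G(e^{-\alpha v},\alpha),
\qquad v=\log\frac{|x-\mu|}\sigma .
\]
Here $0\le v\le C\log|x|$, and the first two $\theta$-derivatives of $v$ and of
$e^{-\alpha v}$ are bounded. This proves (ii) for large $|x|$. For bounded $x$ it
holds by continuity. \qed

\noindent{\it Information.}
By the lemma $I$ is finite, and on $N$ the first two $\theta$-derivatives of $f$
are dominated by $C(1+|x|)^{-1-\epsilon}\log^2(2+|x|)$. So
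$\int e^{itx}f(x;\theta)dx=\Phi(t;\theta)$ may be differentiated twice under the
integral sign. This gives \eqref{eq:score}, and at $t=0$ it gives $\E\,S(X)=0$
and $\E\,\nabla_\theta^2\log f(X;\theta_0)=-I$. If $u'Iu=0$, then $u'g\equiv0$ by
\eqref{eq:score}, so $u=0$.

\medskip\noindent{\it Consistency.}
Let $\theta_n\in\Omega_\epsilon$ satisfy $L_n(\theta_n)\ge L_n(\theta_0)$. We
first confine $\theta_n$ to a compact set. For $0<d\le1/2$, the points of the
interval $V_\mu=\{x:|x-\mu|<d(1+|\mu|)\}$ satisfy $1+|x|\ge(1+|\mu|)/2$. So
$P(V_\mu)\le Cd$ for all $\mu$ by (i). Fix $q\in(1,1+\epsilon)$ and choose $d$
with $Cd<1-q/(1+\epsilon)$. Since $\Delta_n\to0$, for large $n$ and all $\mu$ at
least $nq/(1+\epsilon)$ observations lie outside $V_\mu$. Then (i) gives
\[
e^{L_n(\theta)}\le\frac C\sigma\Big(1+\frac{d(1+|\mu|)}\sigma\Big)^{-q}
\le C\min\Big\{\frac1\sigma,\ \frac{\sigma^{q-1}}{d^q(1+|\mu|)^q}\Big\},
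\qquad\theta\in\Omega_\epsilon .
\]
The bound tends to $0$ as $|\mu|+|\log\sigma|\to\infty$, while $L_n(\theta_0)$
converges to the finite constant $\E\log f(X;\theta_0)$. Hence $\theta_n$
eventually lies in a nonrandom compact set $K\subset\Omega_\epsilon$.

On $K$ consider
\[
m(x;\theta)=\log\frac{f(x;\theta)+f(x;\theta_0)}{2f(x;\theta_0)} .
\]
It lies between $-\log2$ and $C+|\log f(x;\theta_0)|$, so the uniform law applies.
By concavity of the logarithm,
$n^{-1}\sum_jm(X_j;\theta_n)\ge\frac12\{L_n(\theta_n)-L_n(\theta_0)\}\ge0$.
Hence $\E\,m(X;\theta)\ge0$ at every limit point $\theta$ of $\theta_n$. Distinct
parameters give distinct laws, so Jensen's inequality gives $\E\,m(X;\theta)<0$
for $\theta\ne\theta_0$. Therefore $\theta_n\to\theta_0$.

\medskip\noindent{\it AL representation.}
For large $n$, MLE is an interior point of $N$, and
\[
0=\nabla L_n(\hat\theta_n)=\frac1n\sum_{j=1}^nS(X_j)
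+\Big\{\int_0^1\nabla^2L_n\big(\theta_0+r(\hat\theta_n-\theta_0)\big)dr\Big\}
(\hat\theta_n-\theta_0).
\]
The matrix in braces tends to $-I$ by (ii) and the uniform law, and \eqref{eq:AL}
follows. This step applies equally to any consistent root of the likelihood
equations. \qed

\subsection{Proof of Theorem \ref{thm:eise}}
Put $w_\sigma(t)=\sigma w(\sigma t)$ and $\|y\|_\sigma^2=\int|y|^2w_\sigma$. Note
that $\int w_\sigma=\int w$. A change of variable gives
\[
Q_n(\theta)=\|\phi_n-\Phi(\cdot\,;\theta)\|_\sigma^2 .
\]
For $\sigma=1$ we omit the subscript. This norm comes from the real inner product
$\mathrm{Re}\int y\bar zw$. Since $g(-t)=\overline{g(t)}$ and $w$ is even, $A$
and $h$ are real. Moreover $u'Au=\|u'g\|^2>0$ for $u\ne0$, the function $h$ is
bounded, and $\E\,h(X)=0$.

\medskip\noindent{\it Consistency.}
With $\hat w(x)=\int e^{itx}w(t)dt$, Fubini's theorem gives
\[
\|\phi_n-\phi\|_\sigma^2
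=\iint\hat w\Big(\frac{x-y}\sigma\Big)\,d(P_n-P)(x)\,d(P_n-P)(y).
\]
The function $\hat w$ is continuous and vanishes at infinity. Given $\eta>0$, it
is therefore uniformly within $\eta$ of a finite combination $\sum_kc_k1_{V_k}$
of indicators of intervals. Affine images of intervals are intervals, so the
double integral is at most $4\eta+2\Delta_n\sum_k|c_k|$ for every $\sigma$. Thus
$\sup_\sigma\|\phi_n-\phi\|_\sigma\to0$ a.s.

Now let $Q_n(\theta_n)\le Q_n(\theta_0)$. By the triangle inequality,
$\|\Phi(\cdot\,;\theta_n)-\phi\|_{\sigma_n}\le2\sup_\sigma\|\phi_n-\phi\|_\sigma$.
Hence
\[
\int\big|e^{it\mu_n/\sigma_n}e^{-|t|^{\alpha_n}}
 -e^{-|t/\sigma_n|^{\alpha_0}}\big|^2w(t)\,dt\to0 .
\]
Let $(\sigma,\alpha)\in[0,\infty]\times[0,2]$ be a limit point of
$(\sigma_n,\alpha_n)$. Comparing the moduli of the two terms and using dominated
convergence, we get $|t|^\alpha=|t/\sigma|^{\alpha_0}$ on a set of positive
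measure. This forces $(\sigma,\alpha)=(1,\alpha_0)$. It follows that
$\psi(\mu_n/\sigma_n)\to0$, where $\psi(b)=\int(1-\cos bt)\phi(t)^2w(t)dt$. The
function $\psi$ is continuous, is positive for $b\ne0$, and has a positive limit
at infinity by the Riemann--Lebesgue lemma. So $\mu_n\to0$, and
$\theta_n\to\theta_0$.

\medskip\noindent{\it AL representation.}
Put $\hat u_n=\sqrt n(\hat\theta_n-\theta_0)$ and
$u_n^*=n^{-1/2}\sum_jA^{-1}h(X_j)$. The definitions of $A$ and $h$ say that
$(u_n^*)'g$ is the orthogonal projection of $Z_n$ on $\{u'g:u\in\R^3\}$. Hence
\begin{equation}\label{eq:pyth}
\|Z_n-u'g\|^2=\|Z_n-(u_n^*)'g\|^2+\|(u-u_n^*)'g\|^2 .
\end{equation}
We show that $\hat u_n$ nearly minimizes the left side. By \eqref{eq:taylor},
\begin{equation}\label{eq:Qlin}
\Big|\sqrt{nQ_n(\theta)}-\|Z_n-u'g\|_\sigma\Big|\le C|u|\,|\theta-\theta_0|
\qquad\mbox{for }\theta=\theta_0+u/\sqrt n\in N .
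\end{equation}
Two facts let us remove the subscript $\sigma$. First,
$\delta(\sigma)=\int|w_\sigma-w|\to0$ as $\sigma\to1$, by continuity of dilations
in $L^1$. Second, $\sup_{n,t}\E|Z_n(t)|^4<\infty$, because $Z_n(t)$ is a
normalized sum of centered i.i.d.\ variables bounded by $2$.

For fixed $u$ the scale in \eqref{eq:Qlin} is nonrandom, and
$\E\int|Z_n-u'g|^2|w_\sigma-w|\le C(1+|u|^2)\delta(\sigma)$. Therefore
\begin{equation}\label{eq:upper}
\sqrt{nQ_n(\theta_0+u/\sqrt n)}=\|Z_n-u'g\|+o_P(1).
\end{equation}
At the random point $\hat\theta_n$ one inequality is enough. Let
$v=\max(w-w_\sigma,0)$, so that $w\le w_\sigma+v$, $v\le w$ and
$\int v\le\delta(\sigma)$. The Cauchy--Schwarz inequality applied to
$\int|y|^2v$ gives
\[
\|y\|\le\|y\|_\sigma+\Big(\delta(\sigma)\int|y|^4w\Big)^{1/4}.
\]
Take $y=Z_n-\hat u_n'g$ and $\sigma=\hat\sigma_n$. Then
$(\int|y|^4w)^{1/4}=O_P(1+|\hat u_n|)$, so consistency and \eqref{eq:Qlin} yield
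\[
\|Z_n-\hat u_n'g\|\le\sqrt{nQ_n(\hat\theta_n)}+o_P(1+|\hat u_n|).
\]
As $\hat\theta_n$ minimizes $Q_n$, we conclude from \eqref{eq:upper} that
\begin{equation}\label{eq:compare}
\|Z_n-\hat u_n'g\|\le\|Z_n-u'g\|+o_P(1+|\hat u_n|)
\qquad\mbox{for each fixed }u\in\R^3 .
\end{equation}

The choice $u=0$ gives $\|\hat u_n'g\|\le2\|Z_n\|+o_P(1+|\hat u_n|)$. Since $A$ is
positive definite and $\|Z_n\|=O_P(1)$, we get $\hat u_n=O_P(1)$. Now square
\eqref{eq:compare} and use \eqref{eq:pyth}. For every finite set $U\subset\R^3$,
\begin{equation}\label{eq:net}
\|(\hat u_n-u_n^*)'g\|^2\le\min_{u\in U}\|(u-u_n^*)'g\|^2+o_P(1).
\end{equation}
Let $\eta>0$. Since $u_n^*=O_P(1)$, a fine enough grid $U$ in a large enough ball
makes the minimum less than $\eta$ with probability at least $1-\eta$, for all
$n$. Hence $\hat u_n-u_n^*=o_P(1)$, which is \eqref{eq:AL}. \qed

\section{Proofs of Section \ref{sec:lim}}\label{app:lim}

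\subsection{Proof of Theorem \ref{thm:main}}
We use Kolmogorov's criterion in the following form (Theorem 12.3 of Billingsley
(1968), applied on each compact interval). A sequence of continuous processes
$Y_n$ is tight in $C(\R)$ if $Y_n(0)$ is tight and, for some $p>0$,
$\E|Y_n(s)-Y_n(t)|^p\le C|s-t|^2$ for all $n$, $s$ and $t$.

\begin{lem}\label{lem:tight}
The sequence $Z_n$ is tight in $C(\R)$.
\end{lem}

\noindent{\it Proof.}
Let $\gamma=\epsilon/3$. By Lemma \ref{lem:density}(i),
$b=\E|X|^{2\gamma}<\infty$. Hence $p_n=\Pr(|X|^{2\gamma}>n)$ satisfies
$np_n\to0$. Put
\[
\xi_j(t)=e^{itX_j}1\{|X_j|^{2\gamma}\le n\},\qquad
Y_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\{\xi_j(t)-\E\,\xi_j(t)\}.
\]
Outside an event of probability at most $np_n$ all the indicators equal $1$, and
then $\sup_t|Z_n(t)-Y_n(t)|\le\sqrt n\,p_n\to0$. So it suffices to prove that
$Y_n$ is tight. Clearly $\E|Y_n(0)|^2\le1$.

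Since $|e^{ia}-1|\le\min(2,|a|)\le2|a|^\gamma$, we have
\[
|\xi_j(s)-\xi_j(t)|\le2|s-t|^\gamma\min(|X_j|^\gamma,\sqrt n).
\]
For $s\ne t$ let $\eta_j$ be the real part of
$\{\xi_j(s)-\xi_j(t)\}/(4\sqrt n\,|s-t|^\gamma)$, minus its mean. Then
$|\eta_j|\le1$ and $\E\,\eta_j^2\le b/n$. From $e^y\le1+y+y^2$ for $|y|\le1$ we
obtain
\[
\E\exp\Big(\pm\sum_{j=1}^n\eta_j\Big)\le(1+b/n)^n\le e^b .
\]
So each absolute moment of $\sum_j\eta_j$ is bounded uniformly in $n$, $s$ and
$t$. The same holds for the imaginary parts. The moment of order $2/\gamma$ gives
$\E|Y_n(s)-Y_n(t)|^{2/\gamma}\le C|s-t|^2$, as required. \qed

Let $l$ be the influence function of either estimator, and let
$u_n^*=n^{-1/2}\sum_jl(X_j)$. By \eqref{eq:AL} and \eqref{eq:taylor}, uniformly
in $t\in\R$,
\begin{align}\label{eq:lin}
\hat Z_n(t)&=Z_n(t)-(u_n^*)'g(t)+o_P(1)\\
&=\frac1{\sqrt n}\sum_{j=1}^n\{e^{itX_j}-\phi(t)-l(X_j)'g(t)\}+o_P(1).\nonumber
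\end{align}
The first line and Lemma \ref{lem:tight} give tightness. The second line and the
multivariate central limit theorem give convergence of the finite dimensional
distributions. Thus $\hat Z_n\dto Z$, where $Z$ is Gaussian with mean zero and has
the covariance of one summand:
\[
\Gamma(s,t)=\Gamma_0(s,t)+g(s)'\,\E[l(X)l(X)']\,\overline{g(t)}
-c(s,t)-\overline{c(t,s)},
\qquad c(s,t)=\E[e^{isX}l(X)]'\,\overline{g(t)} .
\]
For MLE, $\E[l(X)l(X)']=I^{-1}$, and $c=R_{I^{-1}}$ by \eqref{eq:score}. This
function is real and symmetric, so we get \eqref{eq:covmle}. For EISE,
$\E[l(X)l(X)']=J$, and Fubini's theorem gives
$\E[e^{isX}h(X)]=\int\Gamma_0(s,r)g(r)w(r)dr$. Hence
$c(s,t)=\int\Gamma_0(s,r)R_{A^{-1}}(r,t)w(r)dr$, and we get \eqref{eq:coveise}.
\qed

\begin{rem}\label{rem:boundary}\rm
Let $\alpha_0=2$ and let all three parameters be estimated by EISE. The proof of
Theorem \ref{thm:eise} remains valid up to \eqref{eq:net}, with $N$ a half-ball
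and with $\hat u_n$, $u$ and $U$ confined to the half-space $\{u_3\le0\}$. So
$\hat u_n=\Pi(u_n^*)+o_P(1)$, where $\Pi(u)$ is the point of this half-space
nearest to $u$ in the metric of $A$. The limit of $u_n^*$ is normal with
$J_{33}>0$, so the third coordinate of the limit of $\hat u_n$ has negative mean.
By \eqref{eq:taylor}, the limit of $\hat Z_n$ has nonzero mean.
\end{rem}

\subsection{Proof of Corollary \ref{cor:fixed}}
Hold $\alpha=\alpha_0$ in the proofs above. The condition $\alpha_0<2$ is then used
only in Lemma \ref{lem:density}(ii). For $\alpha_0=2$ the density is normal, so
(ii) holds with $C(1+x^2)$ in place of $C\log(2+|x|)$. The normal tails make all
the resulting dominating functions integrable. \qed

\subsection{Proof of Corollary \ref{cor:test}}
Split the integral in \eqref{eq:process} at $|t|=T$. By the continuous mapping
theorem the inner part converges in distribution to
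$\int_{-T}^T|Z(t)|^2e^{-\kappa|t|}dt$. As $T\to\infty$ this increases to the
asserted limit, which is finite because $\Gamma$ is bounded. With probability
tending to one $\hat\sigma_n\in[1/2,2]$, and then by \eqref{eq:lin} the outer part
is at most
\[
4\int_{|t|>T}\{|Z_n(t)|^2+O_P(1)\}\,e^{-\kappa|t|/2}dt,
\]
where the $O_P(1)$ term does not depend on $t$ or $T$. Since $\E|Z_n(t)|^2\le1$,
this is negligible in probability when first $n\to\infty$ and then $T\to\infty$.
\qed

\end{document}
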